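\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\NN{\mathcal{N}}
\def\PP{\mathcal{P}}
\def\Reg{\mathcal{E}}
\def\CR{\mathcal{R}_n}
\def\Rb{\bar R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Minimax Rates for Robustified Empirical Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koenker and Gu (2026) proved consistency of an empirical version of the Hodges and Lehmann restricted Bayes rule for the Gaussian sequence model. We determine the optimal rate. The minimax regret is of order $(\log n)^{3/2}/n$ for priors with tails $\exp(-|\theta/\sigma|^\alpha)$, $1<\alpha\le2$, and of order $(\log n/\log\log n)^{3/2}/n$ for $\alpha>2$ or bounded support. Both rates are faster than their counterparts for the unrestricted Bayes rule. We also bound the regret by Hellinger distance, with no condition on the prior.
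\end{abstract}

\section{Introduction}

Suppose that $X_i=\theta_i+Z_i$, $i=1,\dots,n$, where the $\theta_i$ are drawn from an unknown prior $G_0$, the $Z_i$ are standard Gaussian with density $\varphi$, and all these variables are independent. Loss is quadratic. A prior $G$ gives the observations the density $f_G=\varphi*G$, and its Bayes rule is $x+f_G'(x)/f_G(x)$. This rule can do arbitrarily badly at values of $\theta$ that $G$ regards as unlikely. Hodges and Lehmann \cite{HL} therefore proposed minimizing Bayes risk under a bound on pointwise risk. In the Gaussian model their proposal leads to the Fisher information problem of Mallows \cite{Mallows}, studied in \cite{Bickel,BC}, and motivates the limited translation rules of \cite{EM}.

Koenker and Gu \cite{KG} apply this construction to an estimated prior $\hat G$, and call the result the empirical Mallows rule. Their Theorem 3.2 states that if $\hat G$ is weakly consistent, then the compound risk and the worst case pointwise risk of this rule converge to those of the oracle rule built from $G_0$. No rate is stated. Their proof bounds the regret linearly in the $L_1$ errors of $f_{\hat G}$ and $f_{\hat G}'$. Even with errors of order $n^{-1/2}$, it would give $n^{-1/2}$ for the regret and $n^{-1/4}$ for the worst case risk.

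Much more is known when the oracle is the unrestricted Bayes rule. Jiang and Zhang \cite{JZ} obtained nearly parametric regret for the nonparametric maximum likelihood estimator (NPMLE), and Polyanskiy and Wu \cite{PW} proved lower bounds. These have recently been matched: the minimax regret is of order $(\log n/\log\log n)^2/n$ for bounded priors \cite{CW} and $(\log n)^2/n$ for sub-Gaussian priors \cite{Liu}. Empirical Bayes rules with constraints on the distribution of the estimates are studied in \cite{JIS}. None of these results covers a restriction on pointwise risk, where the oracle depends on $G_0$ through a least favorable prior with no closed form.

We show that the regret of the restricted rule is quadratic in the error of the marginal density, and we find its minimax order. For sub-Gaussian priors this is $(\log n)^{3/2}/n$, so the robust oracle is strictly easier to learn than the Bayes oracle. Most of the work lies in the lower bound, which requires showing that the least favorable contamination cannot cancel rapid oscillations in the prior.

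\section{Restricted Bayes Risk and a Regret Identity}

For a rule $\delta:\RR\to\RR$ write
\[
R(\delta,\theta)=\E_\theta(\delta(X)-\theta)^2,\qquad
r(G,\delta)=\int R(\delta,\theta)\,dG(\theta),\qquad
\Rb(\delta)=\sup_\theta R(\delta,\theta).
\]
We treat two criteria together.
\begin{description}
\item[(M)] Fix $\epsilon\in(0,1)$, put $\lambda=\epsilon/(1-\epsilon)$, and let $J_G(\delta)=r(G,\delta)+\lambda\Rb(\delta)$. Then $(1-\epsilon)J_G(\delta)$ is the largest Bayes risk over the priors $(1-\epsilon)G+\epsilon H$. The minimizer is the Mallows rule of \cite{KG}.
\item[(HL)] Fix $t>0$, and let $J_G(\delta)=r(G,\delta)$ if $\Rb(\delta)\le1+t$ and $J_G(\delta)=\infty$ otherwise. This is the original problem of \cite{HL}.
\end{description}
The correspondence between $\epsilon$ and $t$ depends on $G$, so the two problems differ once $G$ has to be estimated. In both, the \emph{regret} is
\[
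\Reg_G(\delta)=J_G(\delta)-\inf_{\delta'} J_G(\delta').
\]
Under (M) let $b=1/\epsilon$ and $D_\delta(\theta)=\Rb(\delta)-R(\delta,\theta)$. Under (HL) let $b=1+t$ and $D_\delta(\theta)=1+t-R(\delta,\theta)$. The slack $D_\delta$ is nonnegative whenever $J_G(\delta)<\infty$. Throughout,
\[
K=\sqrt{2b},\qquad\kappa=K/2 .
\]

\begin{proposition}\label{prop:id}
Under either criterion, $J_G$ has an almost everywhere unique minimizer $\delta_G$. There is a measure $\Lambda_G\ge0$ of mass at most $1/(b-1)$ such that
\[
\delta_G(x)=x+g_G(x),\qquad g_G=p_G'/p_G,\qquad p_G=\varphi*(G+\Lambda_G),
\]
and $r(G,\delta_G)<1$, $\Rb(\delta_G)\le b$, $\|g_G\|_\infty\le K$. If $J_G(\delta)<\infty$, then
\begin{gather}
\Reg_G(\delta)=\int(\delta-\delta_G)^2p_G+\int D_\delta\,d\Lambda_G,\label{eq:id}\\
|r(G,\delta)-r(G,\delta_G)|\le\Reg_G(\delta)+2\Reg_G(\delta)^{1/2},\label{eq:r}
\end{gather}
and under {\rm(M)},
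\begin{equation}\label{eq:Rb}
\lambda\,|\Rb(\delta)-\Rb(\delta_G)|\le2\Reg_G(\delta)+2\Reg_G(\delta)^{1/2}.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:id}. Under (M), the bound on $g_G$ is Lemma B.1 of \cite{KG}, and \eqref{eq:id} refines their Lemma B.2, where the weight is $f_G$. The weight $p_G$ matters because it cannot have light tails:
\begin{equation}\label{eq:tail}
p_G(x)\ge p_G(0)e^{-K|x|}\ge f_G(0)e^{-K|x|}.
\end{equation}

Now take two priors $G_0,G_1$, abbreviate the subscript $G_j$ to $j$, and put $\Delta=f_1-f_0$. As is usual in perturbing a strongly convex problem \cite{BS}, we add the two regrets. The terms involving $\Rb$ cancel. Since $r(G,x+g)=1+\int g^2f_G-2\int gf_G'$ for bounded $g$,
\[
\Reg_0(\delta_1)+\Reg_1(\delta_0)=\int(g_1-g_0)\{2\Delta'-(g_0+g_1)\Delta\}.
\]
By \eqref{eq:id} the left side is at least $\int(g_1-g_0)^2(p_0+p_1)$. Applying Cauchy--Schwarz on the right therefore gives
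\begin{equation}\label{eq:stab}
\Reg_0(\delta_1)+\Reg_1(\delta_0)\le8\int\frac{(\Delta')^2+K^2\Delta^2}{p_0+p_1}.
\end{equation}

\section{Rates for Restricted Empirical Bayes Rules}

Let $\hat\delta$ be a rule computed from $X_1,\dots,X_n$. The quantities $r(G_0,\hat\delta)$, $\Rb(\hat\delta)$ and $\Reg_{G_0}(\hat\delta)$ treat the fitted function as fixed, and are random variables. The compound risk
\[
\CR(\hat\delta)=\E\Big[\frac1n\sum_{i=1}^n\{\hat\delta(X_i)-\theta_i\}^2\Big]
\]
evaluates the rule on the same data, without sample splitting.

\subsection{Arbitrary priors}

Let $h^2(G,G')=\int(\sqrt{f_G}-\sqrt{f_{G'}})^2$, and put
\[
\eta_n=\sum_{j\in\mathbb Z}\min\{\pi_j,(\pi_j/n)^{1/2}\},\qquad
\pi_j=\E[(1+Z_1^2)1\{j\le X_1<j+1\}].
\]
Since $\sum\pi_j=2$, dominated convergence gives $\eta_n\to0$ for every $G_0$.

\begin{theorem}\label{thm:hell}
Under either criterion there is a constant $C$, depending only on $b$, such that for all priors $G_0,G_1$,
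\begin{equation}\label{eq:hell}
\Reg_{G_0}(\delta_{G_1})\le Ch^2\log(8/h^2),\qquad h=h(G_0,G_1).
\end{equation}
For any estimator $\hat G$, with $\rho_n=\E\,\Reg_{G_0}(\delta_{\hat G})$,
\[
|\CR(\delta_{\hat G})-\CR(\delta_{G_0})|\le C(\rho_n^{1/2}+\eta_n),
\]
and under {\rm(M)}, $\E|\Rb(\delta_{\hat G})-\Rb(\delta_{G_0})|^2\le C\rho_n$.
\end{theorem}

The proof is in Appendix \ref{app:hell}. Weak consistency of $\hat G$ implies $h(\hat G,G_0)\to0$ in probability by Scheff\'e's lemma, so Theorem 3.2 of \cite{KG} follows. Inequalities like \eqref{eq:hell} originate with \cite{JZ}. For the unregularized Bayes rule they can fail even under moment bounds on the priors \cite{CW}.

\subsection{A minimum distance estimator of the prior}\label{sec:est}

Inequalities \eqref{eq:tail} and \eqref{eq:stab} suggest fitting the tilted densities $F_G^\pm(x)=e^{\pm\kappa x}f_G(x)$ in the norm $\|F\|_*^2=\|F\|_2^2+\|F'\|_2^2$. For $\sigma>0$ and $1<\alpha<\infty$ let
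\[
\PP_\alpha(\sigma)=\Big\{G:\int\exp(|\theta/\sigma|^\alpha)\,dG(\theta)\le2\Big\},
\]
and let $\PP_\infty(\sigma)$ consist of the priors on $[-\sigma,\sigma]$. Set
\[
m_n=\begin{cases}\log n&1<\alpha\le2,\\ \log n/\log\log n&2<\alpha\le\infty.\end{cases}
\]
We use one of two projection kernels. For $\alpha\le2$ it is the sinc kernel, familiar in this model from \cite{Zhang,Kim},
\[
\Pi(x,y)=\frac{\sin\{\sqrt m\,(x-y)\}}{\pi(x-y)},\qquad m=\log n.
\]
For $\alpha>2$ it is $\Pi(x,y)=\sum_{k<m}\phi_k(x)\phi_k(y)$ with $m=\lceil2m_n/(1-2/\alpha)\rceil$. Here the $\phi_k$ are the orthonormal Hermite functions, which satisfy $-\phi_k''+x^2\phi_k=(2k+1)\phi_k$. Define
\[
\tilde F^\pm(x)=\frac1n\sum_{i=1}^ne^{\pm\kappa X_i}\Pi(x,X_i),\qquad
d_n(G)=\sum_\pm\|F_G^\pm-\tilde F^\pm\|_*^2 .
\]
Enumerate the finitely supported priors with rational atoms and weights, and let $\tilde G$ be the first one for which $d_n$ is within $1/n$ of its infimum over this family. On a fixed grid of atoms, minimizing $d_n$ is a quadratic program. For $\alpha\le2$ the estimator uses neither $\alpha$ nor $\sigma$.

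\subsection{Minimax regret}

The following is our main result.

\begin{theorem}\label{thm:main}
Fix $1<\alpha\le\infty$, $\sigma>0$ and either criterion. There are constants $c,C>0$, depending only on $(\alpha,\sigma,b)$, such that for all large $n$,
\[
c\,\frac{m_n^{3/2}}n
\le\inf_{\hat\delta}\sup_{G_0\in\PP_\alpha(\sigma)}\E\,\Reg_{G_0}(\hat\delta)
\le\sup_{G_0\in\PP_\alpha(\sigma)}\E\,\Reg_{G_0}(\delta_{\tilde G})
\le C\,\frac{m_n^{3/2}}n .
\]
The infimum is over all rules computed from the sample, whether or not they come from an estimated prior.
\end{theorem}

The upper bound is proved in Appendix \ref{app:up} and the lower bound in Appendix \ref{app:low}. As in \cite{Kim,PW}, the lower bound applies Assouad's method to oscillating perturbations of a prior. About $\sqrt{m_n}$ frequencies are available, and each costs $m_n/n$. The new difficulty is that $\delta_G$ reveals only $G+\Lambda_G$, and a change in $\Lambda_G$ might offset the change in $G$. The last term of \eqref{eq:id} confines $\Lambda_G$ to places where the slack of the unperturbed rule is nearly zero. That slack is an entire function, a fact which underlies the discreteness results of \cite{BC}. We use its growth in the complex plane to construct test functions that detect the perturbation of $G$ and almost annihilate $\Lambda_G$.

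The same rate governs the compound risk. Define the \emph{compound regret} of an estimator $\hat G$ by
\[
\mathcal C_n(\hat G)=\begin{cases}
\CR(\delta_{\hat G})-\CR(\delta_{G_0})+\lambda\,\E\{\Rb(\delta_{\hat G})-\Rb(\delta_{G_0})\}&\text{under (M)},\\
\CR(\delta_{\hat G})-\CR(\delta_{G_0})&\text{under (HL)}.
\end{cases}
\]

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, with suprema over $G_0\in\PP_\alpha(\sigma)$, the following hold for all large $n$.
\begin{enumerate}
\item[(i)] Under either criterion,
\[
c\,m_n^{3/2}/n\le\inf_{\hat G}\sup\mathcal C_n(\hat G)\le\sup|\mathcal C_n(\tilde G)|\le C\,m_n^{3/2}/n .
\]
\item[(ii)] Under {\rm(M)},
\[
\sup\Big\{|\CR(\delta_{\tilde G})-\CR(\delta_{G_0})|^2+\E|\Rb(\delta_{\tilde G})-\Rb(\delta_{G_0})|^2\Big\}\le C\,m_n^{3/2}/n .
\]
If $\sigma$ is large enough, then $\sup\E|\Rb(\hat\delta)-\Rb(\delta_{G_0})|^2\ge c/n$ for every $\hat\delta$.
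\item[(iii)] If $\alpha=2$ and $\tilde G$ is replaced by the NPMLE, the upper bounds in Theorem \ref{thm:main}, {\rm(i)} and {\rm(ii)} hold with $(\log n)^2$ in place of $m_n^{3/2}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:cor}. Under (HL), the fitted rule thus satisfies $\Rb\le1+t$ for every sample, and its compound risk exceeds that of the oracle by the smallest order possible for a plug-in rule.

\subsection{Some examples}

\begin{description}
\item[Bounded $G_0$] The unrestricted minimax regret over $\PP_\infty(\sigma)$ is of order $m_n^2/n$ \cite[Corollary 5]{CW}. Restricting pointwise risk lowers the exponent to $3/2$, however small the fixed $\epsilon$ or large the fixed $t$.
\item[Sub-Gaussian $G_0$] The rate falls from $(\log n)^2/n$ to $(\log n)^{3/2}/n$. For the NPMLE based rule computed in \cite{KG}, both differences in their theorem are $O(n^{-1/2}\log n)$, the second in root mean square. With $\tilde G$ they are $O(n^{-1/2}(\log n)^{3/4})$.
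\item[Heavier tailed $G_0$] For $1<\alpha<2$ and $\sigma\ge1$ the unrestricted rate is $(\log n)^{3/2+1/\alpha}/n$ \cite[Corollary 3]{Liu}. The restricted rate does not depend on $\alpha$ in this range. By \eqref{eq:tail} the contamination dominates $f_{G_0}$ in the tails, so little needs to be learned there.
\end{description}

\section{Conclusion}

We have found the minimax order of the regret for restricted empirical Bayes, under both the contamination and the risk bound formulations. Three questions remain open. We do not know whether the NPMLE attains this order. For the worst case risk taken alone, the root mean square bounds in Corollary \ref{cor}(ii) differ by a factor $m_n^{3/4}$. Finally, Theorem \ref{thm:hell} covers priors with exponential or heavier tails, but we have not determined the minimax rate for them.

\appendix
\section*{Supplementary Material}

The constants $c,C>0$ may change from line to line. Fourier transforms are $\widehat F(\xi)=\int e^{-i\xi x}F(x)\,dx$. We write $P$ for the law of $(X_1,Z_1)$ and $P_n$ for the empirical law of the pairs $(X_i,Z_i)$.

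\section{Proof of Proposition \ref{prop:id}}\label{app:id}

We use the following saddle point theorem \cite{HL,BC}, in the form recorded in \cite[Appendix B]{KG}. For every $G$ and $\epsilon\in(0,1)$ there is a probability measure $H$ such that the Bayes rule $\delta^\epsilon$ of $(1-\epsilon)G+\epsilon H$ satisfies $r(H,\delta^\epsilon)=\Rb(\delta^\epsilon)$. Its Bayes risk is at most one, so $\Rb(\delta^\epsilon)\le1/\epsilon$.

Suppose that $\Lambda\ge0$ is a finite measure, of mass $\lambda$ under (M), such that the Bayes rule $\delta_G$ of $G+\Lambda$ satisfies
\begin{equation}\label{eq:cert}
\Rb(\delta_G)\le b,\qquad\int D_{\delta_G}\,d\Lambda=0 .
\end{equation}
Where it is finite, $J_G(\delta)$ differs from $r(G+\Lambda,\delta)+\int D_\delta\,d\Lambda$ by a constant. Also
\[
r(G+\Lambda,\delta)=r(G+\Lambda,\delta_G)+\int(\delta-\delta_G)^2p_G .
\]
This proves optimality, uniqueness and \eqref{eq:id}.

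As $p_G$ is integrable, $g_G\not\equiv0$, so $\delta_G$ is strictly better than the identity rule. Every rule has $\Rb\ge1$, and hence $r(G,\delta_G)<1$. Expanding the square and using $\int(\delta-\delta_G)^2f_G\le\Reg_G(\delta)$ now gives \eqref{eq:r}, and \eqref{eq:Rb} follows by subtraction. The bound on $g_G$ is obtained as in \cite{KG}: a Bayes rule is nondecreasing, so $R(\delta_G,x)\ge g_G(x)^2/2$.

It remains to find $\Lambda$. Under (M) take $\Lambda=\lambda H$, and note that $\lambda=1/(b-1)$.

For (HL), first observe that $\epsilon\mapsto\Rb(\delta^\epsilon)$ is continuous. Indeed, optimality of $\delta^{\epsilon'}$ at level $\epsilon'$ shows that its regret at level $\epsilon$ is at most $(\lambda-\lambda')\{\Rb(\delta^{\epsilon'})-\Rb(\delta^\epsilon)\}$. This tends to zero as $\epsilon'\to\epsilon$, and \eqref{eq:Rb} applies. Since $\Rb(\delta^\epsilon)\le1/\epsilon$, there are two cases. If $\Rb(\delta^\epsilon)=1+t$ for some $\epsilon$, then $\lambda\le1/t$, and $\Lambda=\lambda H$ satisfies \eqref{eq:cert}. Otherwise $\Rb(\delta^\epsilon)<1+t$ for all $\epsilon$. As $\epsilon\to0$, $\delta^\epsilon$ converges pointwise to the Bayes rule of $G$, because $\varphi$ and $\varphi'$ are bounded. By Fatou's lemma, $\Lambda=0$ then satisfies \eqref{eq:cert}. \qed

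\section{Proof of Theorem \ref{thm:hell}}\label{app:hell}

Constants in this appendix depend only on $b$.

\begin{lemma}\label{lem:strip}
There is $s_0\in(0,1/\kappa]$ such that every $g_G$ is analytic on $\{|\im z|\le s_0\}$, with $|g_G|+|g_G'|\le C$ there.
\end{lemma}

\begin{proof}
The function $p_G$ is entire, and $|p_G(x+iy)|\le e^{y^2/2}p_G(x)$. Hence $|p_G(z)|\le e^{K+1/2}p_G(x)$ for real $x$ and $|z-x|\le1$. Cauchy's estimates give $|p_G'(z)|+|p_G''(z)|\le Cp_G(x)$ for $|z-x|\le1/2$. It follows that $|p_G(z)|\ge p_G(x)/2$ for $|z-x|\le s_0$, if $s_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hell}]
Assume $h>0$ and put $w=1/(p_0+p_1)$. Then $w(a)\le e^{K|x-a|}w(x)$ for all $a,x$, and $\int\Delta^2w\le2h^2$. By \eqref{eq:stab} it suffices to bound $\int(\Delta')^2w$.

Let $F_a(x)=\Delta(x)\varphi(x-a)$, so that $\Delta'(x)\varphi(x-a)=F_a'(x)+(x-a)F_a(x)$. Squaring and integrating against $w(a)\,da\,dx$ gives
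\[
\int(\Delta')^2w\le C\int w(a)\|F_a'\|_2^2\,da+Ch^2,
\qquad\text{while}\qquad
\int w(a)\|F_a\|_2^2\,da\le Ch^2 .
\]
The product $\varphi(x-\theta)\varphi(x-a)$ is proportional to a Gaussian density in $x$ of variance $1/2$. Therefore
\[
|\widehat F_a(\xi)|\le e^{-\xi^2/4}M(a),\qquad M(a)=\int(f_0+f_1)(x)\varphi(x-a)\,dx .
\]
Here $M\le C/w$ and $\int M=2$, so $\int wM^2\le C$. Splitting Plancherel's formula at $|\xi|=\Omega$ gives
\[
\|F_a'\|_2^2\le\Omega^2\|F_a\|_2^2+Ce^{-\Omega^2/4}M(a)^2 .
\]
The choice $\Omega^2=4\log(8/h^2)$ proves \eqref{eq:hell}.

In particular the regret of $\delta_{\hat G}$ is bounded. Thus \eqref{eq:Rb} gives the assertion about $\Rb$, and \eqref{eq:r} gives
\begin{equation}\label{eq:out}
|\E\,r(G_0,\delta_{\hat G})-\CR(\delta_{G_0})|\le C\rho_n^{1/2}.
\end{equation}
With $\hat g=g_{\hat G}$ we have
\begin{equation}\label{eq:in}
\CR(\delta_{\hat G})-\E\,r(G_0,\delta_{\hat G})=\E(P_n-P)\{\hat g(X)^2+2Z\hat g(X)\}.
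\end{equation}
Let $(F,Y)$ be $(\hat g^2,1)$ or $(\hat g,2Z)$. On $\{j\le X<j+1\}$ write $F(X)=F(j)+\int_j^{j+1}F'(s)1\{X\ge s\}\,ds$. For $j\le s<j+1$, first and second moments give
\[
\E|(P_n-P)(Y1\{s\le X<j+1\})|\le2\min\{\pi_j,(\pi_j/n)^{1/2}\}.
\]
By Lemma \ref{lem:strip}, $|F|+|F'|\le C$. Summing over $j$ bounds the modulus of \eqref{eq:in} by $C\eta_n$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}: the Upper Bound}\label{app:up}

From now on constants may depend on $(\alpha,\sigma,b)$. Uniformly over $G\in\PP_\alpha(\sigma)$ and $k\ge1$,
\begin{equation}\label{eq:class}
f_G(0)\ge c,\qquad\int e^{2K|\theta|}dG\le C,\qquad\int|\theta|^kdG\le C^kk^{k/\alpha}.
\end{equation}
By \eqref{eq:tail} and \eqref{eq:stab},
\[
\Reg_{G_0}(\delta_{\tilde G})\le C\sum_\pm\|F_{\tilde G}^\pm-F_{G_0}^\pm\|_*^2 .
\]
Completing the square shows that
\begin{equation}\label{eq:tilt}
F_G^\pm=\int e^{\pm\kappa\theta+\kappa^2/2}\varphi(\cdot-\theta\mp\kappa)\,dG(\theta).
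\end{equation}
The integrand is continuous in $\theta$ for $\|\cdot\|_*$, and its norm is square integrable under $G_0$. Sampling from $G_0$ and rounding the atoms thus approximates $F_{G_0}^\pm$ arbitrarily well within our countable family. Hence $d_n(\tilde G)\le d_n(G_0)+1/n$, and
\[
\Reg_{G_0}(\delta_{\tilde G})\le C\{d_n(G_0)+1/n\}.
\]
Since $\E\tilde F^\pm=\Pi F_{G_0}^\pm$, it remains to bound a variance and a bias.

For either kernel, a function $F$ in the range of $\Pi$ satisfies $\|F'\|_2^2\le2m\|F\|_2^2$, and so $F(y)^2\le\|F\|_2\|F'\|_2\le\sqrt{2m}\,\|F\|_2^2$. Taking $F=\Pi(\cdot,y)$, for which $\|F\|_2^2=F(y)$, gives $\|\Pi(\cdot,y)\|_*^2\le(1+2m)\sqrt{2m}$. Therefore
\[
\E\|\tilde F^\pm-\Pi F_{G_0}^\pm\|_*^2\le Cn^{-1}m^{3/2}\,\E e^{K|X_1|}\le Cm_n^{3/2}/n .
\]

For $\alpha\le2$, \eqref{eq:tilt} bounds the Fourier transform of $F_{G_0}^\pm$ by $Ce^{-\xi^2/2}$. The squared bias is then at most
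\[
C\int_{|\xi|>\sqrt m}(1+\xi^2)e^{-\xi^2}d\xi\le C\sqrt m/n .
\]
For $\alpha>2$, the squared Hermite coefficients of $\varphi(\cdot-a)$ are $(2\sqrt\pi)^{-1}$ times the Poisson probabilities with mean $\mu=a^2/2$. Also $\|\sum c_k\phi_k\|_*^2\le\sum(2k+2)c_k^2$. A Poisson variable $N$ satisfies $\E[(N+1)1\{N\ge m\}]\le(m+1)\mu^m/m!$. By Jensen's inequality in \eqref{eq:tilt}, followed by Cauchy--Schwarz and \eqref{eq:class}, the squared bias is at most
\[
C\,\frac{m+1}{m!}\int e^{K|\theta|}(|\theta|+\kappa)^{2m}dG_0\le C^mm^{-(1-2/\alpha)m}=n^{-2+o(1)} .
\]
This proves the upper bound. \qed

\section{Proof of Theorem \ref{thm:main}: the Lower Bound}\label{app:low}

In this appendix $G_0$ is a fixed base prior: $\NN(0,s^2)$ if $\alpha\le2$, and $U[-s,s]$ if $\alpha>2$. We take $s\le1$ so small that every prior $G\le\frac32G_0$ lies in $\PP_\alpha(\sigma)$. Let $D=D_{\delta_0}$ be the slack of its rule $\delta_0=\delta_{G_0}$.

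By uniqueness $\delta_0$ is odd, so $D$ is even. It is nonnegative, and it is not identically zero because $r(G_0,\delta_0)<1$. Stein's identity gives $R(\delta_0,\cdot)=1+\varphi*(g_0^2+2g_0')$. By Lemma \ref{lem:strip}, $D$ is therefore the convolution of $\varphi$ with a bounded function. It is thus entire, with
\begin{equation}\label{eq:growth}
|D(x+iy)|\le Ce^{y^2/2}.
\end{equation}

The proof uses four lemmas. The first replaces $\sqrt D$ by an entire function that stays away from zero on the diagonals. The theorems of Hadamard, Jensen and Phragm\'en--Lindel\"of used in it can be found in \cite{Levin}.

\begin{lemma}\label{lem:S}
Let $\gamma=1/60$. There are an entire function $S$ and $r_0>0$ such that, writing $z=x+iy$,
\begin{enumerate}
\item[(a)] $|S(x)|\le D(x)^{1/2}e^{-x^2/8}$ on $\RR$;
\item[(b)] $|S(z)|\le C\exp(y^2/2-\gamma|z|^2)$ on $\mathbb C$;
\item[(c)] $|S|\ge c$ on the boundary $\Gamma$ of $V=\{z:y>|x|,\ |z|>r_0\}$.
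\end{enumerate}
\end{lemma}

\begin{proof}
Write $D(z)=a_0^2z^{2k}D_1(z^2)$ with $a_0>0$, $D_1$ entire and $D_1(0)=1$. For $w=u+iv$, \eqref{eq:growth} gives $|D_1(w)|\le Ce^{(|w|-u)/4}$. Hadamard's theorem yields
\[
D_1(w)=e^{\mu_0w}\prod_{j\ge1}(1-w/w_j)e^{w/w_j},\qquad\mu_0=D_1'(0)\in\RR .
\]
We move the zeros to the real axis by setting $\mu_j=\re(1/w_j)$ and
\[
T(w)=e^{\mu_0w}\prod_{j\ge1}(1-\mu_jw)e^{\mu_jw}.
\]
Since $|\mu_j|\le1/|w_j|$, $T$ is entire of order at most one. Comparing factors on the real axis gives $|T(u)|\le|D_1(u)|\le Ce^{(|u|-u)/4}$.

Jensen's formula gives $\sum_j\log^+(r/|w_j|)\le r/4+C$ for all $r>0$. For $v\ne0$, integration by parts shows that
\[
\tfrac12\log\Big(1+\frac{v^2}{|w_j|^2}\Big)=\int_0^\infty\log^+\Big(\frac r{|w_j|}\Big)\frac{2v^2r}{(r^2+v^2)^2}\,dr .
\]
The last factor is a probability density in $r$ with mean $\pi|v|/2$. Summing over $j$ gives $\log|T(iv)|\le\pi|v|/8+C$. The Phragm\'en--Lindel\"of principle, applied in each quadrant, now yields
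\begin{equation}\label{eq:T}
|T(w)|\le C\exp\Big(\frac{|u|-u}4+\frac{\pi|v|}8\Big)\le Ce^{\varrho|w|-u/4},
\qquad\varrho=\frac{\sqrt{4+\pi^2}}8<\frac7{15}.
\end{equation}

Next we take a square root. Nonreal zeros of $D_1$ come in conjugate pairs, which have equal $\mu_j$. Positive zeros have even multiplicity because $D\ge0$. List the negative zeros with multiplicity as $-1/a_l$, where $a_1\ge a_2\ge\cdots$, and extend a finite list by $a_l=0$. The product
\[
A(w)=\prod_{l\ge1}\frac{1+a_{2l}w}{1+a_{2l-1}w}
\]
converges to a meromorphic function because $\sum(a_{2l-1}-a_{2l})\le a_1$. Now $TA$ is entire and all its zeros have even multiplicity, so $TA=Q^2$ with $Q$ entire and $Q(0)=1$. After cancellation $|Q(iv)|^2$ is a product of factors $|1-i\mu v|$ with $\mu$ real. Hence $|Q(iv)|\ge1$.

The intervals $(a_{2l},a_{2l-1})$ are disjoint, so $\log|A(w)|$ is at most the total decrease of $a\mapsto\log|1+aw|$ on $[0,\infty)$. That decrease is zero if $u\ge0$, and $\log(|w|/|v|)$ if $u<0$. The averages of $\log(1/|v|)$ over unit discs are bounded above. Subharmonicity of $\log|Q|$ and \eqref{eq:T} therefore give
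\[
|Q(w)|^2\le C(1+|w|)e^{\varrho|w|-u/4}.
\]

Put $S(z)=a_0z^kQ(z^2)e^{-z^2/8}$. Part (a) holds because $|Q|^2\le|T|\le D_1$ on $[0,\infty)$. The last display gives
\[
|S(z)|\le C(1+|z|)^{k+1}\exp\{y^2/2-(1/4-\varrho/2)|z|^2\},
\]
and $1/4-\varrho/2>\gamma$, which proves (b). On the diagonals $z^2$ is imaginary, so $|S(z)|\ge a_0|z|^k$. Choosing $r_0$ so that $S$ has no zero on $|z|=r_0$ proves (c).
\end{proof}

We will need to invert convolution by $\varphi$. If $\Psi$ is entire and $|\Psi(z)|\le B\exp(y^2/2-c|z|^2)$, define $\Psi^\flat(x)=\int\Psi(x+iy)\varphi(y)\,dy$. Then
\begin{equation}\label{eq:flat}
|\Psi^\flat(x)|\le CBe^{-cx^2},\qquad\varphi*\Psi^\flat=\Psi\quad\text{on }\RR .
\end{equation}
The identity is the mean value property, applied to the absolutely convergent integral $\iint\Psi(\theta+x+iy)\varphi(x)\varphi(y)\,dx\,dy$.

Our test functions are
\[
\chi_\nu(x)=\exp(-i\nu x-50x^2),\qquad\nu\ge1 .
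\]
The next lemma shows that a very small correction makes $\varphi*\chi_\nu$ vanish wherever $D$ does.

\begin{lemma}\label{lem:test}
For every $\nu\ge1$ there is a function $e_\nu$ such that, on $\RR$,
\[
|e_\nu(x)|\le Ce^{-c\nu^2-cx^2},\qquad|\varphi*(\chi_\nu-e_\nu)|\le Ce^{-c\nu^2}D^{1/2}.
\]
\end{lemma}

\begin{proof}
With $\beta=1/202$, the function $\psi_\nu=\varphi*\chi_\nu$ equals $101^{-1/2}\exp\{-z^2/2+\beta(z-i\nu)^2\}$. Thus
\begin{equation}\label{eq:psi}
|\psi_\nu(z)|\le\exp\{(y^2-x^2)/2+\beta x^2-\beta(y-\nu)^2\}\le\exp\{y^2/2-\beta|z-i\nu|^2\}.
\end{equation}
On the rays $y=|x|$ the first exponent is $2\beta\nu y-\beta\nu^2\le\beta|z|^2-\beta\nu^2/2$. The remaining part of $\Gamma$ is bounded, so $|\psi_\nu(z)|\le Ce^{\beta|z|^2-\beta\nu^2/2}$ on all of $\Gamma$.

Orient $\Gamma$ with $V$ on its left, and for $\zeta\notin\Gamma$ put
\[
I(\zeta)=\frac{S(\zeta)}{2\pi i}\int_\Gamma\frac{\psi_\nu(z)}{S(z)}\,\frac{e^{\gamma\bar z(\zeta-z)}}{z-\zeta}\,dz .
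\]
The exponential has modulus at most $e^{\gamma(|\zeta|^2-|z|^2)/2}$, and $\beta<\gamma/2$. By Lemma \ref{lem:S}(c), $I$ is analytic off $\Gamma$ and
\begin{equation}\label{eq:I}
|I(\zeta)|\le Ce^{-\beta\nu^2/2}\,\frac{|S(\zeta)|e^{\gamma|\zeta|^2/2}}{\dist(\zeta,\Gamma)} .
\end{equation}
The kernel is $1/(z-\zeta)$ plus an entire function of $\zeta$, and $\psi_\nu/S$ is analytic near $\Gamma$. Deforming the contour locally in the Cauchy part shows that $I$ continues analytically across $\Gamma$ from either side, and that the continuation from $V$ exceeds the other by $\psi_\nu$. Consequently
\[
\Psi=\begin{cases}I&\text{on }V,\\ I+\psi_\nu&\text{off }\overline V\end{cases}
\]
extends to an entire function.

Off $V$ we have $|\zeta-i\nu|^2\ge c(|\zeta|^2+\nu^2)-C$. Combining this with \eqref{eq:psi}, \eqref{eq:I} and Lemma \ref{lem:S}(b) gives
\[
|\Psi(\zeta)|\le C\{1+\dist(\zeta,\Gamma)^{-1}\}\exp\{(\im\zeta)^2/2-c|\zeta|^2-c\nu^2\}.
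\]
The logarithm of $1+\dist(\zeta,\Gamma)^{-1}$ has bounded averages over unit discs. By subharmonicity of $\log|\Psi|$ this factor may be dropped, after changing $c$ and $C$.

Take $e_\nu=\Psi^\flat$. The first assertion follows from \eqref{eq:flat}. On $\RR$ we have $\varphi*(\chi_\nu-e_\nu)=-I$ and $\dist(\cdot,\Gamma)\ge r_0/\sqrt2$. The second assertion then follows from \eqref{eq:I} and Lemma \ref{lem:S}(a).
\end{proof}

For a rule $\delta$ with finite criterion, a condition that does not depend on the prior, define
\[
\ell_\nu(\delta)=\int\chi_\nu(x)p_0(x)\Big\{\int_0^x(\delta-\delta_0)\Big\}dx .
\]
These functionals are controlled by the regret, and at $\delta_G$ they recover the oscillations of $f_G$.

\begin{lemma}\label{lem:lin}
Let $G\in\PP_\alpha(\sigma)$. For every rule $\delta$ with finite criterion,
\begin{equation}\label{eq:bessel}
\Reg_G(\delta)\ge c\sum_{\nu=1}^\infty\nu^2|\ell_\nu(\delta)-\ell_\nu(\delta_G)|^2 .
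\end{equation}
If $\Delta=f_G-f_0$ and $\tau^2=\int\{\Delta^2+(\Delta')^2\}e^{K|x|}\le1$, then
\begin{equation}\label{eq:lin}
\Big|\ell_\nu(\delta_G)-\int\chi_\nu\Delta\Big|\le C(\tau e^{-c\nu^2}+\tau^2).
\end{equation}
\end{lemma}

\begin{proof}
For a function $u$ let $U(x)=\int_0^xu$ and $\|u\|_K^2=\int u^2e^{-K|x|}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:U}
|U(x)|\le C\|u\|_Ke^{K|x|/2}.
\end{equation}
Take first $u=\delta-\delta_G$ and $F=e^{-50x^2}p_0U$, so that $\ell_\nu(\delta)-\ell_\nu(\delta_G)=\widehat F(\nu)$. Parseval's identity for the periodization of $F'$ gives
\[
\sum_{\nu\in\mathbb Z}\nu^2|\widehat F(\nu)|^2=2\pi\int_0^{2\pi}\Big|\sum_{k\in\mathbb Z}F'(x+2\pi k)\Big|^2dx\le C\int(1+x^2)(F')^2\le C\|u\|_K^2 .
\]
The last step uses \eqref{eq:U} and boundedness of $p_0$ and $p_0'$. Now \eqref{eq:bessel} follows from \eqref{eq:id}, \eqref{eq:tail} and \eqref{eq:class}.

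For \eqref{eq:lin} take $u=\delta_G-\delta_0$. By \eqref{eq:tail} and \eqref{eq:stab}, both $\Reg_0(\delta_G)$ and $\Reg_G(\delta_0)$ are at most $C\tau^2$. Identity \eqref{eq:id} then gives
\[
\|u\|_K\le C\tau,\qquad\int D\,d\Lambda_G\le C\tau^2,\qquad\int D\,d\Lambda_0=0 .
\]
Put $q=p_G-p_0$, so that $q-\Delta=\varphi*(\Lambda_G-\Lambda_0)$. The mass of $\Lambda_G$ is bounded. Hence, for any bounded $\chi$ with $|\varphi*\chi|\le BD^{1/2}$,
\begin{equation}\label{eq:kill}
\Big|\int\chi(q-\Delta)\Big|\le B\int D^{1/2}d\Lambda_G\le CB\tau .
\end{equation}
Also $p_G=ap_0e^U$ with $a=p_G(0)/p_0(0)\le C$. Using \eqref{eq:U}, $|U(x)|\le2K|x|$ and $|e^U-1-U|\le U^2e^{|U|}$, we obtain
\begin{equation}\label{eq:q}
q=(a-1)p_0+ap_0U+O(\tau^2e^{3K|x|}).
\end{equation}

We claim that $|a-1|\le C\tau$. Since $G_0$ has a density, $S\,dG_0$ is a nonzero finite measure, so $\int S(\theta)e^{i\xi\theta}dG_0\ne0$ for some fixed real $\xi$. Let $\chi_*=(S(z)e^{i\xi z})^\flat$. By Lemma \ref{lem:S} and \eqref{eq:flat}, $\chi_*$ has Gaussian decay and $|\varphi*\chi_*|\le D^{1/2}$. Moreover $\int\chi_*p_0=\int Se^{i\xi\theta}dG_0\ne0$, because $S=0$ almost everywhere for $\Lambda_0$. By \eqref{eq:kill}, $\int\chi_*q=O(\tau)$. Integrating \eqref{eq:q} against $\chi_*$ proves the claim.

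We may therefore replace $ap_0U$ by $p_0U$ in \eqref{eq:q}, and $|q|\le C\tau e^{3K|x|}$. Writing $\chi_\nu=(\chi_\nu-e_\nu)+e_\nu$, Lemma \ref{lem:test} and \eqref{eq:kill} give
\[
\Big|\int\chi_\nu(q-\Delta)\Big|\le C\tau e^{-c\nu^2}.
\]
Finally, $|\int\chi_\nu p_0|=|\int\psi_\nu\,d(G_0+\Lambda_0)|\le Ce^{-\beta\nu^2}$ by \eqref{eq:psi}. Integrating \eqref{eq:q} against $\chi_\nu$ proves \eqref{eq:lin}.
\end{proof}

The last lemma supplies the perturbations. For $\alpha>2$ it uses moment matching and the Hermite expansion of a Gaussian mixture, as in \cite{WY}.

\begin{lemma}\label{lem:pert}
Let $N=\lfloor c_1\sqrt{m_n}\rfloor$ with $c_1>0$ sufficiently small. For all large $n$ and all integers $N<\nu\le2N$ there are real functions $k_\nu$ on the support of $G_0$, with $\int k_\nu\,dG_0=0$ and $\|k_\nu\|_\infty\le n^{1/4}$, such that $\Delta_\nu=\varphi*(k_\nu G_0)$ satisfies
\begin{equation}\label{eq:pert}
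\int\frac{\Delta_\nu^2}{f_0}\le C,\qquad
\int\{\Delta_\nu^2+(\Delta_\nu')^2\}e^{K|x|}\le CN^2,\qquad
\Big|\int\chi_\nu\Delta_\nu\Big|\ge c .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\alpha\le2$. With $a=s^2/(1+s^2)$, the posterior law of $\theta$ under $G_0$ is $\NN(ax,a)$. The choice $k_\nu(\theta)=e^{\nu^2/(2a)}\sin(\nu\theta/a)$ has mean zero and gives $\Delta_\nu(x)=f_0(x)\sin\nu x$. The first two bounds in \eqref{eq:pert} are immediate. The third holds because $\int\chi_\nu\Delta_\nu\to(2i)^{-1}\int e^{-50x^2}f_0$ as $\nu\to\infty$. Also $\|k_\nu\|_\infty\le e^{2N^2/a}\le n^{1/4}$ for small $c_1$.

Suppose $\alpha>2$. Let $L_j$ be the Legendre polynomials orthonormal for $G_0$, let $M=200N^2$, and put
\[
k_\nu(\theta)=e^{-\nu^2/2}\sum_{j=0}^ML_j(\theta)\im L_j(i\nu).
\]
We have $|L_j|\le\sqrt{2j+1}$ on $[-s,s]$, and $|L_j(i\nu)|\le\sqrt{2j+1}\,(3\nu/s)^j$ by Laplace's integral formula. Thus
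\[
\|k_\nu\|_\infty\le(M+1)^2(6N/s)^M\le e^{CN^2\log N}\le n^{1/4}
\]
for small $c_1$. Let
\[
b_j=\int\theta^jk_\nu\,dG_0-e^{-\nu^2/2}\im\{(i\nu)^j\}.
\]
The reproducing property of $\sum_{j\le M}L_j(\theta)L_j(z)$ gives $b_j=0$ for $j\le M$. In particular $k_\nu$ has mean zero. For $j>M$ we have $|b_j|\le2(M+1)^2(6N)^j$.

Let $H_j$ be the monic Hermite polynomials for $\varphi$. Then $\varphi(x-z)=\varphi(x)\sum_jz^jH_j(x)/j!$, and $e^{-\nu^2/2}\im\varphi(x-i\nu)=\varphi(x)\sin\nu x$. Hence
\[
\Delta_\nu=\varphi\sin\nu x+W_\nu,\qquad W_\nu=\varphi\sum_{j>M}b_jH_j/j! .
\]
Since $(\varphi H_j)'=-\varphi H_{j+1}$ and $(36N^2)^j/j!\le2^{-j}$ for $j>M$,
\[
\int\frac{W_\nu^2+(W_\nu')^2}{\varphi}=\sum_{j>M}\frac{(j+2)b_j^2}{j!}\le4(M+1)^4\sum_{j>M}(j+2)2^{-j}\longrightarrow0 .
\]
Symmetry of $G_0$ gives $f_0\ge e^{-s^2/2}\varphi$, and $e^{K|x|}\le C/\varphi$. So \eqref{eq:pert} follows as in the first case.
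\end{proof}

We also use a standard two point bound \cite[Section 2.4]{Tsy}. If $\int(f_G-f_{G'})^2/f_G\le C/n$, then the two laws of the sample have Kullback--Leibler divergence at most $C$, and overlap at least $e^{-C}/2$. For any statistic $\hat a$ and any complex numbers $a,a'$ it follows that
\begin{equation}\label{eq:two}
\E_G|\hat a-a|^2+\E_{G'}|\hat a-a'|^2\ge\tfrac14e^{-C}|a-a'|^2 .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
For $\omega=(\omega_\nu)_{N<\nu\le2N}\in\{0,1\}^N$ define
\[
dG_\omega=\Big(1+n^{-1/2}\sum_\nu\omega_\nu k_\nu\Big)dG_0 .
\]
For large $n$ the factor in parentheses lies in $[1/2,3/2]$, so $G_\omega\in\PP_\alpha(\sigma)$ and $f_{G_\omega}\ge f_0/2$. By \eqref{eq:pert}, each $G_\omega$ has $\tau\le CN^2n^{-1/2}$. The error in \eqref{eq:lin} is therefore at most
\[
C(N^2e^{-cN^2}n^{-1/2}+N^4/n)=o(n^{-1/2}),
\]
uniformly in $\omega$ and $\nu>N$. If $\omega$ and $\omega'$ differ only in coordinate $\nu$, then \eqref{eq:pert} gives
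\[
|\ell_\nu(\delta_{G_\omega})-\ell_\nu(\delta_{G_{\omega'}})|\ge cn^{-1/2},\qquad
\int\frac{(f_{G_\omega}-f_{G_{\omega'}})^2}{f_{G_\omega}}\le\frac Cn .
\]
We may assume that $\hat\delta$ has finite criterion almost surely. Apply \eqref{eq:two} to $\ell_\nu(\hat\delta)$ for each such pair, and use \eqref{eq:bessel}:
\[
2^{-N}\sum_\omega\E_{G_\omega}\Reg_{G_\omega}(\hat\delta)\ge\frac cn\sum_{N<\nu\le2N}\nu^2\ge c\,\frac{m_n^{3/2}}n .\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{app:cor}

We first show that reusing the sample has a negligible effect.

\begin{lemma}\label{lem:in}
For $G_0\in\PP_\alpha(\sigma)$ and any estimator $\hat G$, with $\rho_n=\E\,\Reg_{G_0}(\delta_{\hat G})$,
\[
|\CR(\delta_{\hat G})-\E\,r(G_0,\delta_{\hat G})|\le C\{(\rho_n\log n/n)^{1/2}+1/n\}.
\]
\end{lemma}

\begin{proof}
Subtract from \eqref{eq:in} the same expression with $g_0$ in place of $\hat g$, which is zero. This leaves two terms $\E(P_n-P)\{F(X)Y\}$, where
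\[
(F,Y)=\Big(\frac{\hat g^2-g_0^2}{\cosh\kappa x},\ \cosh\kappa X\Big)\quad\text{or}\quad
\Big(\frac{\hat g-g_0}{\cosh\kappa x},\ 2Z\cosh\kappa X\Big).
\]
In both cases $\E Y^2\le C$ and $\E\|F\|_2^2\le C\rho_n$, by \eqref{eq:id}, \eqref{eq:tail} and \eqref{eq:class}. By Lemma \ref{lem:strip}, $F$ is analytic with $|F(x+iy)|\le C/\cosh\kappa x$ for $|y|\le s_0$. Shifting the contour gives $|\widehat F(\xi)|\le Ce^{-s_0|\xi|}$. Fourier inversion yields
\[
(P_n-P)\{F(X)Y\}=\frac1{2\pi}\int\widehat F(\xi)W(\xi)\,d\xi,\qquad W(\xi)=(P_n-P)(Ye^{i\xi X}),
\]
and $\E|W(\xi)|^2\le C/n$. By Cauchy--Schwarz, the range $|\xi|\le s_0^{-1}\log n$ contributes at most $C(\rho_n\log n/n)^{1/2}$ in expectation. Its complement contributes at most $C/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Lemma \ref{lem:in} gives $|\mathcal C_n(\hat G)-\rho_n|\le\rho_n/2+C\log n/n$. Since $\log n=o(m_n^{3/2})$, part (i) follows from Theorem \ref{thm:main}. The upper bound in (ii) follows from \eqref{eq:out}, Lemma \ref{lem:in} and Theorems \ref{thm:hell} and \ref{thm:main}.

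For the lower bound in (ii), write $B(G)=\Rb(\delta_G)$. The identity is the unique minimax rule, so $B(G)>1$ for every $G$, and in particular for the point mass at zero. On the other hand, comparison with the identity rule and Brown's identity \cite{Brown} give
\[
\lambda\{B(G)-1\}\le1-r(G,\delta_G)\le\int(f_G')^2/f_G .
\]
Convolution does not increase Fisher information, so the right side is at most $\pi^2/L^2$ when $G$ has density $L^{-1}\cos^2(\pi\theta/2L)$ on $[-L,L]$. For large $\sigma$ the class therefore contains two priors with different values of $B$.

By \eqref{eq:Rb} and \eqref{eq:hell}, $B$ is continuous on the segment joining them, so it differs at two interior points. Divide the segment between these points into $\lceil\sqrt n\,\rceil$ equal pieces. The endpoints $G,G'$ of some piece satisfy $|B(G)-B(G')|\ge cn^{-1/2}$ and $\int(f_G-f_{G'})^2/f_G\le C/n$. Now apply \eqref{eq:two} to $\Rb(\hat\delta)$.

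For (iii) we use Theorem 1.1 of Wang and Li \cite{WL}, who credit the one dimensional case to Hundrieser and Manole. It states that the NPMLE satisfies $\E h^2(\hat G,G_0)\le C\log n/n$, uniformly over priors that are sub-Gaussian about their mean with a fixed scale. This covers $\PP_2(\sigma)$. The function $x\log(8/x)$ is concave and increasing on $[0,2]$, so \eqref{eq:hell} and Jensen's inequality give $\rho_n\le C(\log n)^2/n$. The other upper bounds follow as before.
\end{proof}

\end{document}
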